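\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
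\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Wash}{\mathsf{Wash}}
\newcommand{\Point}{\mathsf{Point}}
\newcommand{\ek}{\mathsf{ek}}

\title{Smoothed Hardness of Robust Hyperplane Recovery\\ from Subexponential Circular LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analysis can circumvent the worst-case hardness of robust subspace recovery. Bhaskara, Chen, Perreault and Vijayaraghavan showed that after a small Gaussian perturbation of the data, a subspace of $\R^n$ of codimension $\Omega(n)$ can be found in polynomial time from any constant fraction of inliers. Lower bounds in their model face a basic difficulty: the inliers are perturbed \emph{inside the unknown subspace}, so a reduction seems to need the solution in order to write down the instance.

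We show how to sample such perturbations without knowing the subspace, by encrypting their normal component. This gives the following lower bounds. They hold even when the perturbations have constant length and the additional adversarial noise is smaller than every inverse polynomial.
\begin{itemize}
\item \emph{Robust subspace recovery.} Assume that circular LWE, the type of assumption behind fully homomorphic encryption, requires circuits of size $2^{\lambda^\beta}$ in dimension $\lambda$, for some $\beta\in(1/2,1)$. Then no polynomial time algorithm recovers a hyperplane in the smoothed model, even if only a $2^{-(\log n)^\gamma}$ fraction of the points are outliers, for any $0<\gamma<2-1/\beta$. The same holds for every codimension up to $2^{(\log n)^\gamma}$.
\item \emph{Statistical query algorithms.} With no assumption, these have superpolynomial complexity for every codimension $n^{o(1)}$ and every outlier fraction $n^{-o(1)}$.
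\item \emph{Robust linear regression.} Under the same circular LWE assumption, regression data with smoothed covariates and an $o(1)$ fraction of corrupted labels cannot be efficiently distinguished from data whose labels are independent of the covariates.
\end{itemize}
\end{abstract}

\section{Introduction}

Fitting a subspace to data that contains outliers is one of the oldest problems in robust statistics. We are given $m$ points in $\R^n$, of which an $\alpha$ fraction (the inliers) lie on or very near a $d$-dimensional subspace $T$, and we must find $T$. Hardt and Moitra~\cite{HM13} solved the problem for points in general position when $\alpha>d/n$, and gave evidence of worst-case hardness below this threshold.

Their hard instances are highly degenerate. Smoothed analysis~\cite{ST04} tests whether degeneracy is the only source of hardness, by adding a random perturbation to an arbitrary instance. For subspace recovery this was done by Bhaskara, Chen, Perreault and Vijayaraghavan~\cite{BCPV19}. In their model each inlier receives a Gaussian perturbation within $T$, each outlier receives one in $\R^n$, and then a much smaller adversarial noise is added. For every constant $\ell$, they recover $T$ in polynomial time once $\alpha$ exceeds roughly $(d/n)^\ell$. So if the codimension $n-d$ is $\Omega(n)$, even $99\%$ of the points may be outliers.

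The guarantee disappears as the codimension shrinks. For a hyperplane it tolerates only an $O(\ell/n)$ fraction of outliers. This case is a central one: it asks for a single linear relation that most of the data satisfies, and it includes linear regression with corrupted labels. This leads to the question that we study: \emph{does smoothing make robust subspace recovery tractable in every dimension $d$, at least when almost all of the points are inliers?}

The usual route to a negative answer is to take a hard instance and perturb it, as in~\cite{BV06}. It is pointed out in~\cite{BCPV19} that this route is often closed in unsupervised learning, because a perturbation of the hidden model cannot be imitated by perturbing the input. Subspace recovery is a clear example.
\begin{itemize}
\item If a reduction adds a perturbation in all directions, the inliers leave $T$ by far more than the noise that the model permits.
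\item If a reduction can draw Gaussian vectors from $T$, then $d$ of them span $T$, and it has already solved the problem.
\end{itemize}

We make two contributions. The first is a way around this dilemma. We construct a sampler that does not know $T$, but whose output is statistically close to a smoothed instance for $T$. It uses the bootstrapping technique of homomorphic encryption~\cite{Gen09}. The second is a negative answer to the question above, for all efficient algorithms under a subexponential circular LWE assumption, and for statistical query algorithms unconditionally. In both cases the hardness holds for hyperplanes with a vanishing fraction of outliers.

\section{Our Results and Techniques}\label{sec:results}

\subsection{Hardness of Robust Subspace Recovery}

We use the model of~\cite{BCPV19}, recalled in Definition~\ref{def:instance}. An $(\alpha,\rho,\eps_0)$-smoothed instance has at least an $\alpha$ fraction of inliers. Its points have length about $1$, its perturbations have length about $\rho$, and its total adversarial noise is at most $\eps_0$. A \emph{null instance} consists of outliers only.

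We measure success in a very weak sense. The \emph{overlap} of two $d$-dimensional subspaces $T,T'$ is $\norm{\Pi_{T^\perp}\Pi_{T'^\perp}}_F$, where $\Pi$ denotes orthogonal projection. For hyperplanes this is the absolute inner product of the unit normals.

Our assumption, stated precisely as Assumption~\ref{ass:lwe}, concerns the Learning with Errors (LWE) problem in dimension $\lambda$ with a polynomial modulus. \emph{Circular LWE with exponent $\beta$} says that LWE samples, together with encryptions of the bits of the secret, look uniform to circuits of size $2^{\lambda^\beta}$. The best attacks that we know of take time $2^{\Omega(\lambda)}$.

\begin{theorem}\label{thm:main}
Assume circular LWE with exponent $\beta\in(1/2,1)$. Fix $\gamma>0$ and $\tau>1$ with $\tau<\beta(2-\gamma)$, and let $\nu=\lceil 2^{(\log n)^\gamma}\rceil$. Let $n$ be large, $\rho\in(0,1]$, $1\le b\le\nu$, and $m\le 2^{(\log n)^\tau}$. There is a distribution over subspaces $T\subset\R^n$ of codimension $b$ and $(1-1/\nu,\ \rho,\ 2^{-\nu})$-smoothed instances for $T$ with $m$ points, such that no circuit of size $2^{(\log n)^\tau}$ can do either of the following:
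\begin{enumerate}
\item distinguish this instance from a fixed null instance with advantage $1/5$;
\item with probability $1/5$, output a subspace of codimension $b$ whose overlap with $T$ is at least $n^{-1/100}$.
\end{enumerate}
\end{theorem}

Thus polynomial time is ruled out for every $\gamma<2-1/\beta$. If the assumption holds for all $\beta<1$, we may take the outlier fraction to be $2^{-(\log n)^{0.99}}$. Alternatively, with a larger but still vanishing outlier fraction, we may take the time bound to be $n^{(\log n)^{0.99}}$.

The algorithm of~\cite{BCPV19} works with inverse polynomial $\rho$ and inverse polynomial $\eps_0$. Theorem~\ref{thm:main} allows $\rho=1$, and its noise is smaller than every inverse quasi-polynomial. So under the assumption, that algorithm's requirement of a large codimension cannot be dropped.

\paragraph{A worst-case to smoothed reduction.}
Our reduction converts \emph{every} valid bootstrapping key into a smoothed instance, and an estimate of $T$ to accuracy $n^{-1/10}$ reveals the secret (Theorem~\ref{thm:reduction}). Hardness of recovery to this accuracy therefore needs only the worst-case hardness of finding the secret, with the same exponent $\beta$. One may ask whether NP-hardness is possible instead. Appendix~\ref{app:szk} shows that, for hyperplanes, it cannot be proved by a reduction of our type unless the polynomial hierarchy collapses.

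\paragraph{What remains open.}
Our lower bounds are at most quasi-polynomial, and they need $\eps_0>0$. They also leave open whether a constant fraction of outliers can be handled in polynomial time when the codimension is between $n^{\Omega(1)}$ and $o(n)$.

\subsubsection{Techniques}

Consider a hyperplane $T=v^\perp$. Draw a standard Gaussian vector $z$ in the whole space and write $z=z_T+z_\perp$. We will subtract a vector $y$ with two properties:
\[
\iprod{v,y}\approx\iprod{v,z},\qquad\text{and $y$ depends on $z$ only through $z_\perp$.}
\]
Then $z-y=(z_\perp-y)+z_T$ is a point very near $T$ plus an \emph{independent} Gaussian in $T$. This is what the model asks of an inlier. The choice $y=z_\perp$ would reveal $v$. Instead, $y$ will encode an encryption of the number $\iprod{v,z}$. There are three steps.

\emph{Decryption as an inner product.} We let $v$ contain a vector $\Phi(s)$ of low-degree features of a secret key $s$. LWE decryption is a function of a few sums of $\lambda$ bits. For a random ciphertext these sums lie in windows of width about $\sqrt\lambda$. Interpolation on the windows writes the plaintext as $\iprod{\Phi(s),y}$, where $y$ is computed from the ciphertext. The dimension is roughly $2^{\sqrt\lambda}$, which explains the condition $\beta>1/2$.

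\emph{Encrypting a number that we do not know.} The message $\iprod{v,z}$ is now a function of $s$. Given encryptions of the bits of $s$, we can compute an encryption of it homomorphically. The resulting ciphertext depends on all of $z$, so we then rerandomize it until its distribution depends only on the plaintext.

\emph{Perturbing the outliers.} When one of the sums misses its window, the point is an outlier and must be perturbed in every direction. The reduction cannot tell when this happens. We therefore add a Gaussian multiple of a second vector, which lies in $T$ exactly when all the sums are in their windows.

\paragraph{Comparisons.}
Interpolating parity on a window is a familiar device. It underlies Daniely's hardness result for agnostic learning of halfspaces~\cite{Dan16} and the probabilistic rank bounds of Alman and Williams~\cite{AW17}. Polynomial features are combined with subexponential LWE in~\cite{DKMR22,Tie23}. The points in these learning lower bounds lie on low-dimensional varieties, and are not smoothed within a hyperplane. The cryptographic tools are also known. We use the encryption scheme of~\cite{GSW13}, bootstrapping with a polynomial modulus~\cite{BV14,AP14,CGGI16}, and the sanitization method of Ducas and Stehl\'e~\cite{DS16}. The use of circular-secure homomorphic encryption for key-dependent messages goes back to~\cite{Gen09,BHHI10}. Our contribution is to turn these tools into a sampler for perturbations inside a hidden subspace.

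If the inliers are Gaussian on $T$, a short list of approximations to $T$ can be found efficiently for any constant $\alpha$~\cite{BK21}. Accordingly, superpolynomial lower bounds for related Gaussian problems~\cite{DKPPS21,BRST21} concern a vanishing fraction of \emph{inliers}. In the worst case, Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV25} give approximation guarantees for subspaces of linear codimension. Lower bounds are known in other smoothed models, for neural networks~\cite{DSV23} and for agnostic classification~\cite{DK26}. We are not aware of an earlier superpolynomial lower bound in the model of~\cite{BCPV19} for any constant $\alpha$.

\subsection{Statistical Query Algorithms}

A statistical query (SQ) algorithm sees the data only through approximate expectations of bounded functions. Against such algorithms, a secret parity is already a secure encryption of key-dependent messages. This removes the assumption and improves the parameters.

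\begin{itheorem}\label{ithm:sq}
Let $K$ be at least a large constant and at most $\log n/\log\log n$, and let $\nu=n^{1/K}$. Consider smoothed subspace recovery with any codimension up to $\nu$, outlier fraction $1/\nu$, any $\rho\le1$, and noise $2^{-\nu}$ per point. Every SQ algorithm needs $n^{\Omega(K/\log^2K)}$ queries or tolerance $n^{-\Omega(K/\log^2K)}$.
\end{itheorem}

See Theorem~\ref{thm:sq} for the formal statement. Lower bounds against restricted algorithms need some care for this problem, since Jia and Vijayaraghavan~\cite{JV26} found easy instances of it that the low-degree method predicts to be hard. This is one reason to prove Theorem~\ref{thm:main} by a reduction.

\subsection{Robust Regression and Unperturbed Outliers}

In smoothed regression, every covariate is perturbed isotropically, and the clean labels are computed afterwards.

\begin{itheorem}\label{ithm:regression}
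Assume circular LWE with an exponent $\beta>1/2$. Suppose the covariates are perturbed by Gaussians of small constant length, and all but an $o(1)$ fraction of the labels agree with a linear function up to error $n^{-\omega(1)}$. No polynomial time algorithm can distinguish all such instances from ones in which the labels are independent of the covariates.
\end{itheorem}

See Theorem~\ref{thm:regression}. The adversary here chooses which labels are corrupted, but does so before the perturbation. By contrast, there are efficient algorithms when the labels that may be corrupted are chosen at random~\cite{DPT21}.

Finally, suppose that the inliers are smoothed but the outliers are arbitrary, as in the definition of the breakdown point. Under the same assumption, recovery is then hard with an $o(1)$ fraction of outliers for \emph{every} dimension $n^{\Omega(1)}\le d<n$ (Corollary~\ref{cor:unperturbed}).

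\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$, and $\norm{\cdot}$ is the Euclidean or operator norm. Distances between distributions are in total variation. We assume throughout that $n$ and $\lambda$ are large. We will use the following form of Gaussian concentration: if $g\sim N(0,\Sigma)$, then
\begin{equation}\label{eq:conc}
\Pr\big[\norm{g}>(1+t)\sqrt{\mathrm{tr}\,\Sigma}\,\big]\le e^{-t^2/2}.
\end{equation}

\begin{definition}[The model of~\cite{BCPV19}]\label{def:instance}
Let $T\subset\R^n$ have dimension $d$. An \emph{$(\alpha,\rho,\eps_0)$-smoothed instance} for $T$ is generated in three steps.
\begin{enumerate}
\item An adversary, who may be randomized, chooses $m$ centers with lengths in $[1/2,1]$. At least $\alpha m$ of them are declared inliers, and these must lie in $T$.
\item Independently, each inlier is perturbed by $N(0,\frac{\rho^2}{d}\Pi_T)$ and each outlier by $N(0,\frac{\rho^2}{n}I)$.
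\item The adversary adds a noise matrix $E$ with $\norm{E}_F\le\eps_0$, which may depend on the perturbations.
\end{enumerate}
A \emph{null instance} is generated in the same way with no inliers.
\end{definition}

Our instances consist of independent points, so we also use a one-point version.

\begin{definition}\label{def:dist}
A distribution is \emph{$(\eta,\rho,\eps)$-smoothed} for $T$ if it is the law of a vector $a+e+g$ generated as follows. First a status (inlier or outlier), a center $a$ and a noise vector $e$ are drawn jointly. The status is outlier with probability at most $\eta$. We always have $\norm{a}\in[1/2,4/5]$ and $\norm{e}\le\eps$, and $a\in T$ for inliers. Then $g$ is drawn as in step 2 above. In a \emph{null distribution} the status is always outlier and $e=0$.
\end{definition}

We describe all samplers with exact real numbers. In an implementation, the output is computed to within $2^{-n}$ in each coordinate, and this error is counted as part of $E$. The only discontinuous operation on real numbers is treated in Section~\ref{sec:finish}.

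\paragraph{Parameters.}
From now on $\nu$ and $b$ are integers, and
\begin{equation}\label{eq:params}
\log n\le\nu\le n^{1/100},\quad 1\le b\le\nu,\quad d=n-b,\quad L=2\nu,\quad P=bL,\quad \Lambda=\lfloor n^{1/30}\rfloor .
\end{equation}
Here $L$ will be a number of digits, $P$ a message length, and $\Lambda$ a bound on dimensions and norms. Note that $P\cdot n^{1/100}\le\Lambda$.

\begin{lemma}\label{lem:iid}
Let $m\le2^\nu$. Then $m$ independent draws from a $(\nu^{-2},\rho,2^{-L})$-smoothed distribution are within distance $1/\nu$ of a $(1-1/\nu,\rho,2^{-\nu})$-smoothed instance.
\end{lemma}
\begin{proof}
By Markov's inequality there are more than $m/\nu$ outliers with probability at most $1/\nu$. In that case let the adversary make any legal choice instead. Otherwise, including rounding, $\norm{E}_F\le 2^{\nu/2}(2^{-2\nu}+\sqrt n\,2^{-n})\le2^{-\nu}$.
\end{proof}

\paragraph{Circular LWE.}
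Given $\lambda$, let $q$ be the least prime with $q\ge\lambda^6$, and put $h=\lceil\log q\rceil$ and $M=5(\lambda+1)h$. For $c\in\Z_q^{\lambda+1}$ we write $\bar c$ for its first $\lambda$ coordinates, and we use the same notation for the first $\lambda$ rows of a matrix. Let $G=I_{\lambda+1}\otimes(1,2,\dots,2^{h-1})$. Binary expansion gives a vector $G^{-1}(c)\in\{0,1\}^{(\lambda+1)h}$ with $G\,G^{-1}(c)=c$.

An \emph{LWE sample} for a secret $s\in\Z_q^\lambda$ is a vector $(\bar c,\iprod{\bar c,s}+e)$, where $\bar c$ is uniform and $e$ is a rounded Gaussian of variance $\lambda$. Let $\sigma_1,\dots,\sigma_{\lambda h}$ be the bits of $s$. A \emph{random bootstrapping key} is a tuple
\[
\ek=(A,C_1,\dots,C_{\lambda h}),\qquad C_j=A_j+\sigma_jG,
\]
where $s$ is uniform, $A$ has $M$ columns, and the columns of $A,A_1,\dots,A_{\lambda h}$ are independent LWE samples for $s$.

\begin{assumption}[Circular LWE with exponent $\beta$]\label{ass:lwe}
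For all large $\lambda$, no circuit of size $2^{\lambda^\beta}$ distinguishes a random bootstrapping key from uniformly random matrices of the same shape with advantage $1/10$.
\end{assumption}

Without the terms $\sigma_jG$, this is the subexponential hardness of LWE~\cite{Reg09}. With them, it is the circular security of the scheme of~\cite{GSW13}, with pseudorandom ciphertexts. It is not known to follow from plain LWE. See~\cite{HLL23,MV24} for discussions of assumptions of this kind.

\begin{definition}\label{def:valid}
A tuple $\ek$ is a \emph{valid key} with secret $s$ if the following hold, where $t=(-s,1)$.
\begin{enumerate}
\item No coordinate of $s$ is zero.
\item All entries of $t^\top A$ and of $t^\top(C_j-\sigma_jG)$ lie in $[-\lambda,\lambda]$ modulo $q$.
\item For uniform $\zeta\in\{0,1\}^M$, the vector $\bar A\zeta$ is within distance $2^{-\lambda}$ of uniform.
\end{enumerate}
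\end{definition}

Let $B$ be a uniformly random matrix with $M$ columns and at most $\lambda+1$ rows. By the leftover hash lemma~\cite{HILL99}, the distance of $B\zeta$ from uniform has expectation at most $(q^{\lambda+1}/2^M)^{1/2}\le2^{-2\lambda}$ over $B$. It is therefore at most $2^{-\lambda}$ with probability $1-o(1)$. Together with a union bound for the first two conditions, this shows that a random bootstrapping key is valid with probability $1-o(1)$.

\section{Encrypting the Perturbation}\label{sec:smoothing}

In this section we build a smoothed distribution from any encryption scheme whose decryption is usually an inner product over $\R$. The argument uses no computational assumption. Fix a finite set of secrets $\calS$, a finite set of ciphertexts $\calC$, and maps $\Dec_s:\calC\to\{\pm1\}^P$. We index the $P$ signs by pairs $(i,j)\in[b]\times[L]$.

\begin{definition}\label{def:decoder}
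A \emph{linear decoder} consists of a dimension $N\le\Lambda$ and maps $\Phi:\calS\to\R^N$ and $y_0,y_{ij}:\calC\to\R^N$, all with values of norm at most $\Lambda$. For every $s$ and $c$, one of the following must hold.
\begin{itemize}
\item $c$ is \emph{good} for $s$: $\iprod{\Phi(s),y_0(c)}=0$, and $\iprod{\Phi(s),y_{ij}(c)}=\Dec_s(c)_{ij}$ for all $i,j$.
\item $c$ is \emph{bad} for $s$: $\iprod{\Phi(s),y_0(c)}\ge1$.
\end{itemize}
An \emph{encryption for $s$ with failure rate $\eta$} is a family of distributions $\Enc(\mu)$, $\mu\in\{\pm1\}^P$, such that $\Enc(\mu)$ is supported on $\Dec_s^{-1}(\mu)$ and is bad with probability at most $\eta$.
\end{definition}

\paragraph{The subspace.}
Let $k=\Lambda^2+bN\le2\Lambda^2$, and write $\R^k=\R^{\Lambda^2}\oplus(\R^N)^b$. Let $\iota_i$ embed $\R^N$ as the $i$th of the last $b$ blocks. A \emph{frame} $w$ is a list of orthogonal vectors $w_1,\dots,w_b\in\R^{\Lambda^2}$ of a common length $W\in[1,\Lambda^2]$. Define
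\[
v_i=w_i+\iota_i\Phi(s),\qquad T_0=\{v_1,\dots,v_b\}^\perp\subset\R^k,\qquad T(s,w)=T_0\oplus\R^{n-k}.
\]
The $v_i$ are orthogonal and have a common length $V\in[1,2\Lambda^2]$. Hence $T(s,w)$ has dimension $d$.

\paragraph{The message.}
Let $H=\Lambda^3$, and cut $[-H,H]$ into $2^L$ equal intervals. Their midpoints are the numbers $H\sum_{j=1}^L2^{-j}\mu_j$ with $\mu_j\in\{\pm1\}$. For $z\in\R^k$, let $\mu(z)_{i1},\dots,\mu(z)_{iL}$ be the signs of the midpoint nearest to $\iprod{v_i,z}$. Thus
\begin{equation}\label{eq:digits}
\Big|\iprod{v_i,z}-H\sum_{j}2^{-j}\mu(z)_{ij}\Big|\le H2^{-L}\qquad\text{whenever }|\iprod{v_i,z}|\le H.
\end{equation}

\begin{algorithm}[ht]
\caption{$\Point(z,c)$, for $z\in\R^k$ and $c\in\calC$}\label{alg:point}
\begin{algorithmic}[1]
\State Draw $g\sim N(0,I_b)$ and $z'\sim N(0,I_{n-k})$.
\State Set $x=z-H\sum_{i,j}2^{-j}\,\iota_iy_{ij}(c)+H\sum_ig_i\,\iota_iy_0(c)$.
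\State Return $\frac34e_n+\frac{\rho}{\sqrt d}\,(\Lambda^4x,\ z')\in\R^n$, where $e_n$ is the last basis vector.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:point} uses neither $s$ nor $w$. With $z\sim N(0,I_k)$, we consider two distributions of $\Point(z,c)$:
\[
\calP_{s,w}:\ c\sim\Enc(\mu(z)),\qquad\qquad\calQ:\ c\text{ is uniform on $\calC$ and independent of $z$.}
\]

\begin{theorem}\label{thm:smoothing}
Fix a linear decoder, a secret $s$, a frame $w$, and an encryption for $s$ with failure rate $\eta$. Then $\calP_{s,w}$ is within distance $e^{-\Lambda}$ of an $(\eta,\rho,2^{-L})$-smoothed distribution for $T(s,w)$. Also, $\calQ$ is within distance $e^{-\Lambda}$ of a null distribution.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:smoothing}}

For a ciphertext $c$, let $J$ be the $k\times b$ matrix with columns $H\iota_iy_0(c)$, so that the last term in step 2 is $Jg$. These columns are orthogonal, and so $\norm{J}\le H\Lambda$. We first show that this term perturbs the outliers in all directions while keeping the inliers in the subspace.

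\begin{lemma}\label{lem:cov}
Let $\Sigma=\Pi_{T_0}+JJ^\top$. If $c$ is good, then $\Sigma$ has range $T_0$ and $\Sigma\succeq\Pi_{T_0}$. If $c$ is bad, then $\Sigma\succeq\Lambda^{-8}I$. In both cases $\mathrm{tr}\,\Sigma\le2\Lambda^9$.
\end{lemma}
\begin{proof}
The trace is at most $k+bH^2\Lambda^2\le2\Lambda^9$. Put $\psi=\iprod{\Phi(s),y_0(c)}$, so that $J^\top v_i=H\psi e_i$. If $c$ is good then $\psi=0$, and the columns of $J$ lie in $T_0$.

Suppose $c$ is bad, so that $\psi\ge1$. Write a unit vector as $\xi=\xi_T+\sum_iu_iv_i/V$ with $\xi_T\in T_0$ and $u\in\R^b$. Let $S^2=\xi^\top\Sigma\xi=\norm{\xi_T}^2+\norm{J^\top\xi}^2$. Since $J^\top\xi=J^\top\xi_T+(H\psi/V)u$, we get
\[
\norm{u}\le\frac VH\norm{J^\top\xi}+V\Lambda\norm{\xi_T}\le(1+2\Lambda^3)S.
\]
Hence $1\le\norm{\xi_T}+\norm{u}\le(2+2\Lambda^3)S\le\Lambda^4S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
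Write $z=z_T+z_\perp$, with $z_T\in T_0$ and $z_\perp\in T_0^\perp$. The message $\mu(z)$ is a function of $z_\perp$. So under $\calP_{s,w}$, the pair $(z_\perp,c)$ is independent of $(z_T,g,z')$. Condition on $(z_\perp,c)$. Then
\[
x\sim N(p,\Sigma),\qquad\text{where }\ p=z_\perp-H\sum_{i,j}2^{-j}\,\iota_iy_{ij}(c).
\]
Declare the point an inlier if $c$ is good, and an outlier otherwise. It is an outlier with probability at most $\eta$. Let $\Pi=\Pi_{T_0}$ for an inlier and $\Pi=I_k$ for an outlier. By Lemma~\ref{lem:cov} we may generate $x$ as $p+g'+\Lambda^{-4}g''$, where $g'\sim N(0,\Sigma-\Lambda^{-8}\Pi)$ and $g''\sim N(0,\Pi)$ are independent. The output is then
\[
\underbrace{\tfrac34e_n+\tfrac{\rho\Lambda^4}{\sqrt d}\,(\Pi p+g',\,0)}_{\text{center}}
\ +\ \underbrace{\tfrac{\rho\Lambda^4}{\sqrt d}\,(p-\Pi p,\,0)}_{\text{noise}}
\ +\ \underbrace{\tfrac{\rho}{\sqrt d}\,(g'',\,z')}_{\text{perturbation}} .
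\]
For an inlier, the center lies in $T=T(s,w)$ and the perturbation is exactly $N(0,\frac{\rho^2}{d}\Pi_T)$. For an outlier, the perturbation is $N(0,\frac{\rho^2}{d}I)$. We split it into $N(0,\frac{\rho^2}{n}I)$ and an independent Gaussian whose covariance has trace $\rho^2b/d$, and we move the latter into the center.

It remains to bound the noise and the center. Except with probability $2be^{-\Lambda^2/8}$, we have $|\iprod{v_i,z}|\le H$ for all $i$. Assume this. Outliers have zero noise. For an inlier, $c$ is good and decrypts to $\mu(z)$, so
\[
\iprod{v_i,p}=\iprod{v_i,z}-H\sum_j2^{-j}\mu(z)_{ij}.
\]
By~\eqref{eq:digits}, $\norm{p-\Pi p}\le\sqrt b\,H2^{-L}$. The noise thus has length at most $\Lambda^{7.5}2^{-L}/\sqrt d\le2^{-L}$.

In both cases $\norm{p}\le\sqrt bH+\sqrt bH\Lambda\le2\Lambda^{4.5}$. Apply~\eqref{eq:conc} with $t=\Lambda$. Except with probability $2e^{-\Lambda^2/2}$, we have $\norm{g'}\le2\Lambda^{5.5}$, and the Gaussian that we moved into an outlier's center has length $o(1)$. As $\Lambda^{10}\le n^{1/3}$, the center has length $3/4\pm o(1)$.

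The exceptional events have total probability at most $e^{-\Lambda}$, and they are determined before the perturbation is drawn. When they occur, replace the center by $\frac34e_n$ and the noise by $0$. This proves the first claim.

For $\calQ$, condition on $c$ alone. Then $x$ is Gaussian with covariance $I+JJ^\top$ and a mean of length at most $\Lambda^{4.5}$. The argument for outliers applies without change.
\end{proof}

\subsection{Random Frames}

A long random frame determines the normal directions almost completely. This will let us test a proposed solution without knowing $s$.

\begin{lemma}\label{lem:frame}
Let $U$ be a uniformly random $\Lambda^2\times b$ matrix with orthonormal columns, viewed as vectors in $\R^n$, and let $w=\Lambda^2U$. Say that a subspace $T'$ of codimension $b$ \emph{passes} if $\norm{\Pi_{T'^\perp}U}_F\ge\frac12n^{-1/100}$.
\begin{enumerate}
\item If $T'$ has overlap at least $n^{-1/100}$ with $T(s,w)$ for some $s$, then $T'$ passes.
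\item If $T'$ is independent of $w$, then it passes with probability $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $v_i/V$ form an orthonormal basis of $T(s,w)^\perp$, and $\norm{v_i/V-w_i/W}\le2\norm{\Phi(s)}/W\le2/\Lambda$. So the overlap differs from $\norm{\Pi_{T'^\perp}U}_F$ by at most $2\sqrt b/\Lambda=o(n^{-1/100})$. This proves the first part. For the second, $\E\norm{\Pi_{T'^\perp}U}_F^2\le b^2/\Lambda^2=o(n^{-1/50})$, and we apply Markov's inequality.
\end{proof}

\section{Linear Decoders via Interpolation}\label{sec:interpolation}

Both of our linear decoders come from the next lemma. In this section $q\ge2$ and $h,R,\lambda\ge1$ are arbitrary integers with $D:=(4R+2)h\le\lambda$. For $s\in\Z_q^\lambda$, define the feature vector
\[
\phi(s)=\big(\mathbf 1[s_I=u]\big)_{I\subseteq[\lambda],\ |I|\le D,\ u\in\Z_q^I}.
\]
Its dimension is at most $(e\lambda/D)^Dq^D\le(q\lambda/R)^D$. Its length does not depend on $s$.

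\begin{lemma}\label{lem:interp}
For $p\in[h]$, let $X_p(s)=\sum_{l=1}^\lambda f_{pl}(s_l)$, where $f_{pl}:\Z_q\to\{0,1\}$. Let $B_p=\{o_p-R,\dots,o_p+R\}$ with $o_p\in\{0,\dots,\lambda\}$, and let $B=B_1\times\dots\times B_h$. For every $F:B\to\{\pm1\}$ there are vectors $y,y'$ of norm $(q\lambda/R)^{O(Rh)}$ such that, for all $s$,
\begin{align*}
X(s)\in B\ &\Longrightarrow\ \iprod{\phi(s),y}=F(X(s))\ \text{ and }\ \iprod{\phi(s),y'}=0,\\
X(s)\notin B\ &\Longrightarrow\ \iprod{\phi(s),y'}\ge1 .
\end{align*}
They can be computed from the tables of $F$ and the $f_{pl}$ in time $(q\lambda/R)^{O(Rh)}$.
\end{lemma}
\begin{proof}
Consider the polynomials
\[
Y(x)=\sum_{u\in B}F(u)\prod_{p=1}^h\ \prod_{j\in B_p\setminus\{u_p\}}\frac{x_p-j}{u_p-j},
\qquad
Y'(x)=\sum_{p=1}^h\bigg(\frac{\prod_{j\in B_p}(x_p-j)}{(2R+1)!}\bigg)^2 .
\]
Both have degree at most $D$, and $Y=F$ on $B$. A product of $2R+1$ consecutive integers is divisible by $(2R+1)!$. So at an integer point $x$, the value $Y'(x)$ is a nonnegative integer, which is zero exactly when $x\in B$. For $x\in[0,\lambda]^h$ we have $|x_p-j|\le2\lambda$, while $\prod_{j\ne u_p}|u_p-j|\ge(R!)^2\ge(R/e)^{2R}$. Hence $|Y|$ and $|Y'|$ are at most $(\lambda/R)^{O(Rh)}$ on this cube. Here we used $\lambda/R\ge4$ to absorb constants.

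Let $Z(s)$ be either $Y(X(s))$ or $Y'(X(s))$. It is a sum of functions that each depend on at most $D$ coordinates of $s$. M\"obius inversion gives
\[
Z(s)=\sum_{I\subseteq[\lambda]}Z_I(s_I),\qquad Z_I(s_I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Z(s_{I'},0),
\]
where $(s_{I'},0)$ is $s$ with the coordinates outside $I'$ set to zero. A summand of $Z$ that ignores some coordinate of $I$ contributes nothing to $Z_I$. Thus $Z_I=0$ for $|I|>D$. The remaining values $Z_I(u)$ are the entries of the required vector. Each is at most $2^D\max|Z|$ in absolute value, and is computed from at most $2^D$ values of $Z$.
\end{proof}

\begin{remark}
A failure rate of $1/\poly(\nu)$ requires $R\approx\sqrt{\lambda\log\nu}$. The decoder must fit in $\R^n$, so $R=O(\log n)$. Superpolynomial security requires $\lambda=\omega(\log n)$. This is why our method is limited to $\nu=n^{o(1)}$.
\end{remark}

\section{A Worst-Case to Smoothed Reduction}\label{sec:reduction}

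We now return to the values of $q,h,M$ from Section~\ref{sec:prelims}. The following theorem is unconditional. In its statement, $T(s,w)$ refers to the linear decoder of Section~\ref{sec:lwedecoder}.

\begin{theorem}\label{thm:reduction}
There is a constant $\kappa>0$ with the following property. Suppose that~\eqref{eq:params} holds, and that
\[
\lambda\ge\log n,\qquad\sqrt{\lambda\log\nu}\,\log^2\lambda\le\kappa\log n,\qquad m\le2^{\min\{\nu,\lambda/2\}}.
\]
There is a randomized algorithm that takes $\ek$, a frame $w$ and $\rho\in(0,1]$, runs in time $m\cdot\poly(n)$, and outputs $m$ points of $\R^n$ such that:
\begin{enumerate}
\item For every valid key with secret $s$, the output is within distance $o(1)$ of $m$ independent draws from a $(\nu^{-2},\rho,2^{-L})$-smoothed distribution for $T=T(s,w)$.
\item If $\ek$ consists of uniformly random matrices, the output is within distance $o(1)$ of $m$ independent draws from $\calQ$.
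\end{enumerate}
Moreover, if $W=\Lambda^2$, then $s$ can be computed in time $\poly(n)$ from $w$ and any $T'$ with $\norm{\Pi_T-\Pi_{T'}}\le n^{-1/10}$.
\end{theorem}

\subsection{Bootstrapping and Sanitization}

The two lemmas in this subsection are versions of known results~\cite{Gen09,BV14,CGGI16,DS16}. We include proofs, since we need them for every valid key. Fix a valid key with secret $s$, and let $t=(-s,1)$.

A vector $c\in\Z_q^{\lambda+1}$ \emph{encrypts} the bit $\mu$ with error $e$ if $t^\top c\equiv\mu\lfloor q/2\rfloor+e \pmod q$ and $|e|\le q/8$. Let $\mathrm{dec}_s(c)=1$ if $t^\top c\bmod q$ lies in $(q/4,3q/4)$, and $\mathrm{dec}_s(c)=0$ otherwise. This recovers $\mu$. The \emph{trivial} encryption of $\mu$ is $(0,\dots,0,\mu\lfloor q/2\rfloor)$.

\begin{lemma}[Bootstrapping]\label{lem:eval}
Given $\ek$, encryptions of two bits $\mu,\mu'$ and a Boolean gate $f$, one can deterministically compute an encryption of $f(\mu,\mu')$ with error at most $\lambda^4/2$, in time $\poly(\lambda)$. Consequently, for any Boolean circuit $\Gamma$, one can compute an encryption of $\Gamma(\sigma_1,\dots,\sigma_{\lambda h})$ in time $|\Gamma|\cdot\poly(\lambda)$.
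\end{lemma}
\begin{proof}
For vectors $c_0,c_1$, let $\mathrm{sel}_j(c_0,c_1)=c_0+C_j\,G^{-1}(c_1-c_0)$. Then
\[
t^\top\mathrm{sel}_j(c_0,c_1)=t^\top c_{\sigma_j}+t^\top(C_j-\sigma_jG)\,G^{-1}(c_1-c_0),
\]
and the last term is at most $\lambda(\lambda+1)h$ in absolute value.

Let $c,c'$ be the given encryptions. As a function of the bits of $s$, the value $f(\mathrm{dec}_s(c),\mathrm{dec}_s(c'))$ is computed by a branching program of length $\lambda h$ and width $q^2$. The program reads the bits in order, and stores the partial sums of $\iprod{\bar c,s}$ and $\iprod{\bar c',s}$ modulo $q$. Label each final state with the trivial encryption of its output. Working backwards, label a state that reads $\sigma_j$ with $\mathrm{sel}_j$ applied to the labels of its two successors. The label of the initial state encrypts $f(\mu,\mu')$, with error at most $\lambda h\cdot\lambda(\lambda+1)h\le\lambda^4/2$.

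Applying $\mathrm{sel}_j$ to the trivial encryptions of $0$ and $1$ gives an encryption of $\sigma_j$. We can then evaluate $\Gamma$ one gate at a time.
\end{proof}

Define a randomized map $\Wash$ as follows. Given $c$, apply Lemma~\ref{lem:eval} to the pair $(c,c)$ with the AND gate, obtaining $c^*$. Return
\[
\Wash(c)=c^*+A\zeta+(0,\dots,0,e'),
\]
where $\zeta\in\{0,1\}^M$ and $e'\in\{-\lambda^5,\dots,\lambda^5\}$ are uniform and independent. Let $\calE(\mu)$ be the distribution obtained by applying $\Wash$ to the trivial encryption of $\mu$ a total of $\lambda$ times.

\begin{lemma}[Sanitization]\label{lem:wash}
The distribution $\calE(\mu)$ is supported on encryptions of $\mu$, and its first $\lambda$ coordinates are within distance $2^{-\lambda}$ of uniform. For every encryption $c$ of $\mu$, the distribution of $\Wash^\lambda(c)$ is within distance $2^{-\lambda}$ of $\calE(\mu)$.
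\end{lemma}
\begin{proof}
Let $c$ encrypt $\mu$. Then $c^*+A\zeta$ has error at most $\lambda^4/2+M\lambda\le\lambda^4$. So $\Wash(c)$ encrypts $\mu$ with error at most $\lambda^4+\lambda^5\le q/8$. Its first $\lambda$ coordinates are a fixed shift of $\bar A\zeta$, and hence are within $2^{-\lambda}$ of uniform. This proves the first statement.

An encryption of $\mu$ is determined by its first $\lambda$ coordinates and its error. For each fixed $\zeta$, the error of $\Wash(c)$ is $e'$ shifted by at most $\lambda^4$, so it is within distance $1/\lambda$ of $e'$. Therefore $\Wash(c)$ is within $1/\lambda+2^{-\lambda}\le1/4$ of the encryption of $\mu$ with uniform first coordinates and independent error $e'$. This last distribution does not depend on $c$. So two runs of $\Wash$, started from any two encryptions of $\mu$, can be coupled to agree with probability at least $1/2$. Repeating this coupling $\lambda$ times proves the second statement.
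\end{proof}

\subsection{A Linear Decoder for LWE}\label{sec:lwedecoder}

Let $\calS=\Z_q^\lambda$ and $\calC=(\Z_q^{\lambda+1})^P$. We identify a bit $\mu$ with the sign $(-1)^\mu$, and let $\Dec_s$ apply $\mathrm{dec}_s$ to each of the $P$ vectors.

\begin{lemma}\label{lem:lwedecoder}
Under the hypotheses of Theorem~\ref{thm:reduction}, there is a linear decoder with $\Phi=\phi$ that is computable in time $\poly(n)$. For every valid key, the product distributions $\Enc(\mu)=\prod_{i,j}\calE(\mu_{ij})$ form an encryption with failure rate $\nu^{-2}$.
\end{lemma}
\begin{proof}
Let $R=\lceil\sqrt{5\lambda\log\nu}\,\rceil$. We have $h=O(\log\lambda)$. So if $\kappa$ is small enough, then $D\le\lambda$, and the dimension, norms and running time in Lemma~\ref{lem:interp} are all at most $n^{1/100}$.

For a vector $c\in\Z_q^{\lambda+1}$, let $f_{pl}(s_l)$ be the $p$th least significant bit of $c_ls_l\bmod q$. Then
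\[
\iprod{\bar c,s}\equiv\sum_{p=1}^h2^{p-1}X_p(s)\pmod q .
\]
So the sign of $\mathrm{dec}_s(c)$ is $F(X(s))$, for a function $F$ that is easily computed from $c$. Let $\pi_p$ be the probability that the $p$th bit of a uniform element of $\Z_q$ equals $1$, and let $o_p$ be the integer nearest to $\lambda\pi_p$. Apply Lemma~\ref{lem:interp} to each of the $P$ vectors in a ciphertext. Take the $y_{ij}$ to be the resulting vectors $y$, and take $y_0$ to be the sum of the vectors $y'$. All norms are at most $Pn^{1/100}\le\Lambda$. A ciphertext is good if $X(s)\in B$ for each of its $P$ vectors, and it is bad otherwise.

Suppose $\bar c$ is uniform. Since $q$ is prime and each $s_l$ is nonzero, the products $c_ls_l$ are independent and uniform. Thus $X_p(s)$ is binomial with mean $\lambda\pi_p$. By Hoeffding's inequality it lies outside $B_p$ with probability at most $2e^{-2R^2/\lambda}\le2\nu^{-10}$. By Lemma~\ref{lem:wash}, the failure rate is at most $P(2h\nu^{-10}+2^{-\lambda})$. This is at most $\nu^{-2}$, because $P\le2\nu^2$, $h\le\nu$ and $2^{-\lambda}\le1/n$.
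\end{proof}

\subsection{Proofs of Theorem~\ref{thm:reduction} and Theorem~\ref{thm:main}}\label{sec:finish}

The reduction runs Algorithm~\ref{alg:reduction} independently $m$ times. Its steps are defined for arbitrary matrices $\ek$.

\begin{algorithm}[ht]
\caption{Sampling one point from $\ek$ and $w$}\label{alg:reduction}
\begin{algorithmic}[1]
\State Draw $z\sim N(0,I_k)$.
\For{$(i,j)\in[b]\times[L]$}
\State Build a circuit, with $z$ and $w$ hardwired, that maps the bits of $s$ to $\mu(z)_{ij}$.
\State Evaluate it using Lemma~\ref{lem:eval}, and apply $\Wash^\lambda$ to the result to get $c_{ij}$.
\EndFor
\State Return $\Point(z,(c_{ij}))$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The circuit in step 3 computes $\phi(s)$, then $\iprod{v_i,z}$ to within $2^{-n}$, and then the required sign. It has size $\poly(n)$, which gives the running time. The variable $\iprod{v_i,z}$ is Gaussian with variance at least $1$, and there are fewer than $2^L$ thresholds. So the finite precision changes $\mu(z)$ with probability at most $b2^{L+1-n}$, which we may ignore.

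Let the key be valid. For each fixed $z$, Lemmas~\ref{lem:eval} and~\ref{lem:wash} show that $(c_{ij})$ is within distance $P2^{-\lambda}$ of $\Enc(\mu(z))$. So each output point is within $P2^{-\lambda}$ of $\calP_{s,w}$. The first claim follows from Theorem~\ref{thm:smoothing} and Lemma~\ref{lem:lwedecoder}, since $m(P2^{-\lambda}+e^{-\Lambda})=o(1)$.

Now let $\ek$ be uniform. With probability $1-o(1)$ over $A$, the whole vector $A\zeta$ is within $2^{-\lambda}$ of uniform. The last application of $\Wash$ adds a fresh copy of this vector to each $c_{ij}$. So for each fixed $z$, the tuple $(c_{ij})$ is within $P2^{-\lambda}$ of uniform on $\calC$. This gives the second claim.

Finally, let $W=\Lambda^2$. We have $\Pi_{T^\perp}w_1=(W^2/V^2)v_1$, where $W^2/V^2=1-o(1)$. Replacing $T$ by $T'$ moves this vector by at most $Wn^{-1/10}=o(1)$. Rounding the coordinates of $\Pi_{T'^\perp}w_1$ in the image of $\iota_1$ therefore gives the $0/1$ vector $\phi(s)$, which determines $s$.
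\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses imply $\gamma<1$, so~\eqref{eq:params} holds. Choose $\gamma'$ with $\tau/\beta<\gamma'<2-\gamma$, and let $\lambda=\lceil(\log n)^{\gamma'}\rceil$. The conditions of Theorem~\ref{thm:reduction} hold, and
\begin{equation}\label{eq:size}
2^{(\log n)^\tau}\cdot\poly(n)\le2^{\lambda^\beta}.
\end{equation}
To define the hard distribution, draw a random bootstrapping key conditioned on being valid, and draw $w$ as in Lemma~\ref{lem:frame}. Take $T=T(s,w)$, with the smoothed instance provided by Theorem~\ref{thm:reduction} and Lemma~\ref{lem:iid}. The null instance consists of $m$ draws from the null distribution in Theorem~\ref{thm:smoothing}.

Given a challenge $\ek$, draw $w$ and run the reduction. If $\ek$ is a random bootstrapping key, the output is within $o(1)$ of the hard distribution, jointly with $w$. If $\ek$ is uniform, the output and $w$ are within $o(1)$ of the null instance and an independent $w$.

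A circuit for the first task thus distinguishes the two cases with advantage $1/5-o(1)$. Given a circuit for the second task, accept if its output passes the test of Lemma~\ref{lem:frame}. We accept with probability at least $1/5-o(1)$ in the first case, and $o(1)$ in the second. For either task, fixing the random choices and using~\eqref{eq:size} contradicts Assumption~\ref{ass:lwe}.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

An SQ algorithm with tolerance $\delta$ adaptively chooses functions $f:\R^n\to[-1,1]$. For each one, an oracle returns a number within $\delta$ of the expectation of $f$ under the input distribution. The algorithm must succeed for every such oracle, and may use unlimited computation.

\begin{theorem}[Formal version of Informal Theorem~\ref{ithm:sq}]\label{thm:sq}
There are constants $K_0\ge100$ and $\kappa_0>0$ such that the following holds. Let $\log n\le\nu\le n^{1/K_0}$, $1\le b\le\nu$ and $\rho\in(0,1]$. Put $K=\log n/\log\nu$ and $S=n^{\kappa_0K/\log^2K}$. There is a prior on subspaces $T$ of codimension $b$ and $(1/\nu,\rho,2^{-\nu})$-smoothed distributions for $T$, under which every SQ algorithm with at most $S$ queries and tolerance $1/S$
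\begin{enumerate}
\item has advantage $o(1)$ in distinguishing the input from a fixed null distribution, and
\item finds a subspace of codimension $b$ having overlap at least $n^{-1/100}$ with $T$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=4\lceil\kappa_1K\log n/\log^2K\rceil$ for a small constant $\kappa_1$, and let $R=\lceil\sqrt{5\lambda\log\nu}\,\rceil$. Then $R=\Theta(\sqrt{\kappa_1}\log n/\log K)$. If $K_0$ is large in terms of $\kappa_1$, we have $\log n\le\lambda\le\log^2n$ and $6\le\lambda/R\le K$. So Lemma~\ref{lem:interp} applies with $q=2$ and $h=1$, and its bounds are $2^{O(\sqrt{\kappa_1}\log n)}\le n^{1/100}$.

\paragraph{The encryption.}
Number the message signs by $j\in[P]$. The secret is $s=(s^1,\dots,s^P)$, where the $s^j\in\{0,1\}^\lambda$ are independent and uniform among the strings of weight $\lambda/2$. We encrypt $\mu_j$ as
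\[
(u^j,\chi_j),\qquad u^j\text{ uniform in }\{0,1\}^\lambda,\qquad\chi_j=\mu_j(-1)^{\iprod{u^j,s^j}}.
\]
Decryption is a function of the integer $\iprod{u^j,s^j}$, which is binomial with mean $\lambda/4$. Apply Lemma~\ref{lem:interp} to each $j$ with $o_1=\lambda/4$. Let $\Phi(s)=(\phi(s^1),\dots,\phi(s^P))$. Place the $j$th vector $y$ in the $j$th block, and let $y_0$ be the concatenation of the vectors $y'$. This is a linear decoder, and by Hoeffding's inequality the failure rate is at most $2P\nu^{-10}\le\nu^{-2}$.

Draw $w$ as in Lemma~\ref{lem:frame}. Our inputs are the smoothed and null distributions that Theorem~\ref{thm:smoothing} provides, within distance $e^{-\Lambda}$ of $\calP_{s,w}$ and $\calQ$ respectively.

\paragraph{One query.}
Fix $w$ and a query $f$, and let $\Delta_s=\E_{\calP_{s,w}}f-\E_\calQ f$. After averaging over the randomness of $\Point$, we may regard $f$ as a function of $(z,c)$. The likelihood ratio of $(z,c)$ between the two experiments is
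\[
\calL_s=\prod_{j=1}^P\Big(1+\mu^s(z)_j\,\chi_j\,(-1)^{\iprod{u^j,s^j}}\Big),
\]
where $\mu^s$ is the message map for the secret $s$. Averaging over the uniform pairs $(u^j,\chi_j)$ gives
\[
\E_\calQ[\calL_s\calL_{s'}]=\E_z\prod_{j=1}^P\Big(1+\mu^s(z)_j\,\mu^{s'}(z)_j\,\mathbf 1[s^j=s'^j]\Big).
\]
Let $r(s,s')$ be the number of indices $j$ with $s^j=s'^j$. The last expression equals $1$ if $r=0$, and it always lies in $[0,2^r]$. Hence $|\E_\calQ[(\calL_s-1)(\calL_{s'}-1)]|\le2^r-1$. Since $\Delta_s=\E_\calQ[f\cdot(\calL_s-1)]$, the Cauchy--Schwarz argument of~\cite{BFJKMR94} gives
\begin{align*}
\big(\E_s|\Delta_s|\big)^2&\le\E_\calQ\Big[\big(\E_s\,\mathrm{sign}(\Delta_s)(\calL_s-1)\big)^2\Big]\le\E_{s,s'}\big[2^{r(s,s')}\big]-1\\
&=\Big(1+\tbinom{\lambda}{\lambda/2}^{-1}\Big)^P-1\le2P(\lambda+1)2^{-\lambda}\le2^{-0.8\lambda}.
\end{align*}
In the last step we used $P\le2n^{1/50}$ and $\lambda\ge\log n$.

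\paragraph{Many queries.}
Take $\kappa_0=\kappa_1/10$, so that $S\le2^{\lambda/10}$. Run the algorithm with the oracle that answers each query $f$ with $\E_\calQ f$. The queries and the output are then independent of $(s,w)$. By Markov's inequality and a union bound, some query has $|\Delta_s|>1/(2S)$ with probability at most $2S^22^{-0.4\lambda}=o(1)$. Otherwise, since $e^{-\Lambda}\le1/(2S)$, the answers are legal for both the smoothed input and the null input. This proves the first claim, and the second follows from Lemma~\ref{lem:frame}.
\end{proof}

\section{Robust Regression and Unperturbed Outliers}\label{sec:applications}

\begin{theorem}[Formal version of Informal Theorem~\ref{ithm:regression}]\label{thm:regression}
Assume circular LWE with exponent $\beta\in(1/2,1)$. Let $\gamma,\tau,\nu,m$ be as in Theorem~\ref{thm:main}, and let $0<\rho\le1/20$. There is a distribution over unit vectors $\theta\in\R^n$ and samples $(X_i,Y_i)_{i\le m}$ with the following properties.
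\begin{enumerate}
\item First $\theta$, centers $a_i$ with $\norm{a_i}\le1$, and a set $I$ of at least $(1-1/\nu)m$ indices are chosen. Then $X_i=a_i+g_i$, for independent $g_i\sim N(0,\frac{\rho^2}{n}I_n)$.
\item $|Y_i-\iprod{\theta,X_i}|\le2^{-\nu}$ for every $i\in I$.
\item No circuit of size $2^{(\log n)^\tau}$ has advantage $1/5$ in distinguishing the samples from a fixed distribution in which the labels are i.i.d.\ Gaussians of variance at least $\rho^2/n$, independent of the covariates.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduction} in dimension $n+1$, with $b=1$, perturbation size $2\rho$, and $\lambda$ as in the proof of Theorem~\ref{thm:main}. Take $w_1=We_1$ with $W=\norm{\phi(s)}$, which does not depend on $s$. Let $Y$ be the first coordinate of a point, and let $X$ be the other $n$ coordinates. The hyperplane is $\{Y=\iprod{\theta,X}\}$, where $\theta=-\iota_1\phi(s)/W$ is a unit vector. An inlier is within $2^{-2\nu}$ of it, which gives the second property.

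The perturbation of $X$ has covariance $\frac{4\rho^2}{n}(I_n-\frac12\theta\theta^\top)$ for an inlier, and $\frac{4\rho^2}{n+1}I_n$ for an outlier. In both cases we can split off an independent $N(0,\frac{\rho^2}{n}I_n)$. The remainder has length at most $3\rho$ with probability $1-e^{-\Omega(n)}$. Move it and the noise into the center, whose length is then at most $1$. The number of inliers is bounded as in Lemma~\ref{lem:iid}. After changing the distribution on an event of probability $o(1)$, we get the first property.

Under $\calQ$, the label is $2\rho\Lambda^4z_1/\sqrt n$, and it is independent of all the other coordinates. The third property now follows as in the proof of Theorem~\ref{thm:main}.
\end{proof}

In particular, no efficient algorithm can predict a held-out label to within $o(\rho/\sqrt n)$ with probability $1/4$, whatever the form of its predictor.

\begin{corollary}\label{cor:unperturbed}
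Assume circular LWE with exponent $\beta\in(1/2,1)$, and fix $\delta>0$ and $0<\gamma<2-1/\beta$. Let $n^\delta\le d<n$, $\nu=\lceil2^{(\log(d+1))^\gamma}\rceil$, $\rho\in(0,1]$ and $m=\poly(n)$. Consider $(1-1/\nu,\rho,2^{-\nu})$-smoothed instances, modified so that the outliers are arbitrary points. No polynomial time algorithm finds, with probability $1/5$ on every such instance, a $d$-dimensional subspace $T'$ with $\norm{\Pi_T-\Pi_{T'}}\le1/2$.
\end{corollary}
\begin{proof}
Take the hard hyperplane instance of Theorem~\ref{thm:main} in $\R^{d+1}$, and pad the points with zeros. The inliers have the required distribution. Given $T'$, choose a unit vector $u\in\R^{d+1}$ orthogonal to $T'$. Then $\norm{\Pi_Tu}\le1/2$. So the hyperplane $u^\perp\subset\R^{d+1}$ has overlap at least $\sqrt3/2$ with $T$, which contradicts Theorem~\ref{thm:main}.
\end{proof}

\vspace{15pt}
\appendix
\noindent{\LARGE\bf Appendix}

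\section{An Obstacle to NP-Hardness}\label{app:szk}

For a fixed frame, our reduction samples a smoothed instance whose subspace is determined by the input. We show that, for hyperplanes, such reductions are unlikely to start from an NP-hard problem. Bogdanov and Lee~\cite{BL13} prove a limitation of a similar kind for rerandomizable encryption.

In the Statistical Difference problem we are given two sampling circuits, and must decide whether their distributions are at distance at most $1/3$ or at least $2/3$. This problem is complete for the class $\mathsf{SZK}$~\cite{SV03}.

\begin{proposition}\label{prop:szk}
Let $\rho\ge1/\poly(n)$ and $\eps_0=n^{-\omega(1)}$. Suppose a circuit of size $\poly(n)$ samples $m$ points within distance $1/100$ of a $(2/3,\rho,\eps_0)$-smoothed instance for a fixed hyperplane $\theta^\perp$, where $\norm{\theta}=1$. Given the circuit and an oracle for Statistical Difference, one can approximate $\pm\theta$ to any inverse polynomial accuracy in polynomial time.
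\end{proposition}
\begin{proof}
Let $\delta=\rho/(100\sqrt{mn})$, and let $\omega$ be a small inverse polynomial. For $\norm{v}\le\delta$, let $\calD_v$ be the output of the circuit after an independent $N(v,\omega^2I)$ vector is added to each point.

Suppose $|\iprod{\theta,v}|\le\omega/(100\sqrt m)$. In each of $\calD_0$ and $\calD_v$, passing to the exact smoothed instance and deleting $E$ costs at most $1/100+\eps_0/\omega$ in distance. Given the centers and their statuses, each point is then Gaussian with covariance at least $\frac{\rho^2}{n}\Pi_{\theta^\perp}+\omega^2\theta\theta^\top$. Shifting all the points by $v$ costs at most $\sqrt m\,(\delta\sqrt n/\rho+|\iprod{\theta,v}|/\omega)\le1/50$. So $\calD_0$ and $\calD_v$ are at distance less than $1/3$.

Suppose $|\iprod{\theta,v}|\ge30\omega\sqrt m$. With probability $0.99$, every added Gaussian is within $10\omega\sqrt m$ of its mean in the direction $\theta$. Consider the event that more than half of the points $x$ satisfy $|\iprod{\theta,x}|\le15\omega\sqrt m$. It has probability at least $0.98$ under $\calD_0$, and at most $0.02$ under $\calD_v$. So the distance is more than $2/3$.

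Now query the oracle on $(\calD_0,\calD_v)$ for all $v=\frac\delta2(e_i-ue_j)$, where $i\ne j$ and $u$ ranges over a grid in $[-1,1]$ of spacing $\omega/(100\sqrt m)$. Find an index $j$ such that every $i\ne j$ has a value $u_i$ for which the answer is ``close''. By the first case, any $j$ that maximizes $|\theta_j|$ qualifies. Put $u_j=1$. By the second case, $|\theta_i-u_i\theta_j|\le60\omega\sqrt m/\delta$ for all $i$. For small enough $\omega$, normalizing $(u_1,\dots,u_n)$ gives the approximation.
\end{proof}

Suppose a polynomial time reduction mapped every satisfiable formula to such a circuit, so that a satisfying assignment could be computed from an inverse polynomial approximation of $\pm\theta$. Then $\mathsf{NP}\subseteq\mathsf{BPP}^{\mathsf{SZK}}$. This class is contained in $\mathsf{AM}\cap\mathsf{coAM}$~\cite{MX10}, so the polynomial hierarchy would collapse~\cite{BHZ87}. The proposition does not address reductions in which the hyperplane depends on the sampler's random choices.

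\end{document}
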